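# Dimension-Free Sample Sizes for Quasi-Weak Efficiency in Multi-Objective Convex Optimization with Smooth Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many random scenarios are needed to find a point that is quasi-weak robust ε-efficient once a set of scenarios of probability at most δ is discarded. The classical bound is linear in the number of variables. Firstly, we show that a quasi-minimizer of a maximum of Lipschitz convex functions with smooth differences, if that maximum is bounded below, is determined by polylogarithmically many of the functions. Secondly, we deduce a sample size that is independent of the dimension, nearly linear in 1/δ and polynomial in 1/ε. This requires convex Lipschitz data, smooth uncertain constraints, objectives whose uncertain parts are smooth, a uniform constraint qualification and a bound on the initial gap. The certain parts of the objectives may be nonsmooth, and the closed convex ground set is arbitrary. Finally, lower bounds show that the order in δ is optimal up to logarithms, and that no dimension-free bound holds without a bound on the smoothness.

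**Key words:** *robust multi-objective optimization, quasi-weak efficient solution, scenario approach, sample compression*

**Mathematics Subject Classification:** *90C25, 90C29, 90C15, 68Q32*

## 1 Introduction

A robust multi-objective problem on a non-compact set may have no weakly efficient solution, and numerical methods rarely return exact solutions. Quasi-solutions address both difficulties. They go back to Ekeland's principle [8], and they allow a competitor to be better only in proportion to its distance. Lee and Jiao [15] studied them for robust convex programs. Gong and Yu [12] obtained multiplier rules and saddle point theorems for several objectives. Those results characterize a given point in terms of the whole uncertainty sets. We study how to find such a point when the uncertainty can only be sampled.

The standard tool is the scenario approach. Calafiore and Campi [4] and Campi and Garatti [5] showed that about $n/\delta$ scenarios make the solution of a sampled convex program in $n$ variables valid with probability $1-\delta$. This is tight for exact solutions. For structured problems $n$ can be replaced by a rank [17, 19]. The bounds of [6], and of [11] for several criteria, use a complexity observed after solving, which can be of order $n$. Lauer [14] obtained dimension-free bounds for points that satisfy the sampled constraints with a margin, in terms of the ratio between the size of the domain and the margin. A margin does not yield quasi-efficiency, which can require exact ties between worst-case scenarios (Example 2.5). Areces, Duchi and Sommers [2, 3] treat the analogous difficulty for expected-value objectives.

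We prove that for quasi-solutions the dimension can be removed. Under Assumptions (A1)–(A4) below (Lipschitz data, smooth uncertainty, a uniform constraint qualification and a finite initial gap), a sample of size $\tilde O(\varepsilon^{-5}\delta^{-1})$ suffices when all tolerances equal $\varepsilon$. The hidden factor is polynomial in the number of objectives, the Lipschitz constant and the inverse qualification constant. It is polylogarithmic in $1/\varepsilon$, $1/\delta$, the number of constraints, the smoothness constant and the initial gap. It depends on neither the number of variables nor the number of uncertain parameters. No constraint is tightened. To our knowledge, no such bound was known even for minimizing the worst case of an uncertain affine function over a convex set.

Section 2 states the problem and the assumptions. Section 3 proves the deterministic theorem on which the result rests. Section 4 gives upper and lower bounds on the sample size.

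## 2 Notations and Preliminaries

The space $\mathbb R^n$ has the Euclidean norm and closed unit ball $\mathbb B$. Throughout, $C\subset\mathbb R^n$ is nonempty, closed and convex, with normal cone $N_C$. A function is *$M$-smooth* if it is differentiable and its gradient is $M$-Lipschitz on $C$. We write $[t]_+=\max\{t,0\}$. Lists may contain repetitions, and $c$ denotes an absolute constant.

**Lemma 2.1** (see [13])**.** *Let $\Phi$ be the maximum of finitely many convex functions $F_\alpha:\mathbb R^n\to\mathbb R$. Then $\partial\Phi(y)$ is the convex hull of the sets $\partial F_\alpha(y)$ with $F_\alpha(y)=\Phi(y)$. If $D$ is differentiable and $y$ minimizes $\Phi+D$ on $C$, then $-\nabla D(y)\in\partial\Phi(y)+N_C(y)$.*

The next lemma is the union bound behind the sample compression theorem of Littlestone and Warmuth.

**Lemma 2.2** (see [9])**.** *Let $\omega^1,\dots,\omega^N$ be independent with law $\mathbb P$. Consider $T$ random sets, each depending measurably on a fixed group of at most $d$ of the samples. The probability that one of these sets contains all the samples and has $\mathbb P$-measure below $1-\delta$ is at most $T\exp(-\delta(N-d))$.*

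As in [12], consider the robust counterpart of an uncertain multi-objective convex problem:

$$\text{(RUMCOP)}\qquad\begin{cases}\min & \big(\max_{u_1\in\mathcal U_1}f_1(x,u_1),\dots,\max_{u_l\in\mathcal U_l}f_l(x,u_l)\big)\\ \text{s.t.} & x\in C,\quad g_j(x,v_j)\le0\quad\forall v_j\in\mathcal V_j,\ j=1,\dots,m.\end{cases}$$

The uncertainty sets are compact. The functions are real-valued, continuous, and convex in $x\in\mathbb R^n$. No concavity in the parameters is assumed. Let $\mathcal F$ be the feasible set and $\phi_i$ the $i$-th objective. A *scenario* $\omega=(u,v)$ has an arbitrary unknown law $\mathbb P$ on $\prod\mathcal U_i\times\prod\mathcal V_j$.

**Definition 2.3.** Let $\varepsilon\in\mathbb R^l_+$ and $0<\delta<1$.

(i) (see [12]) A point $\bar x\in\mathcal F$ is *quasi-weak ε-efficient* if no $x\in\mathcal F$ satisfies
$$\phi_i(x)<\phi_i(\bar x)-\sqrt{\varepsilon_i}\,\|x-\bar x\|,\qquad i=1,\dots,l.$$

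(ii) A point $\bar x$ is an *$(\varepsilon,\delta)$-solution* if there are closed sets $\mathcal U_i'\subset\mathcal U_i$ and $\mathcal V_j'\subset\mathcal V_j$, whose product has probability at least $1-\delta$, such that $\bar x$ is quasi-weak ε-efficient for (RUMCOP) with these uncertainty sets.

We use the following assumptions.

- **(A1)** At points of $C$, all subgradients of $f_i(\cdot,u_i)$ and $g_j(\cdot,v_j)$ have norm at most $L$.
- **(A2)** The differences $f_i(\cdot,u_i)-f_i(\cdot,u_i')$ and the functions $g_j(\cdot,v_j)$ are $M$-smooth.
- **(A3)** There is $\sigma>0$ with the following property. For each $x\in C\setminus\mathcal F$ there is $x'\in C\setminus\{x\}$ such that $g_j(x',v_j)\le g_j(x,v_j)-\sigma\|x'-x\|$ whenever $g_j(x,v_j)>0$.
- **(A4)** A point $x^0\in C$, a nominal scenario $\omega^0=(u^0,v^0)$ and $\Delta>0$ are given such that $f_i(x^0,u_i)-f_i(x,u_i^0)\le\Delta$ and $g_j(x^0,v_j)\le\Delta$ for all $x\in C$ and all $i,j,u_i,v_j$.

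**Remark 2.4.** Assumption (A2) holds with $M=0$ if the constraints are affine and each objective is a fixed convex function plus an uncertain affine function. Assumption (A3) is void if $m=0$. It holds with $\sigma=b/\operatorname{diam}C$ if $C$ is bounded and some point of $C$ satisfies all constraints with slack $b>0$.

**Example 2.5.** Let $C=\mathbb R$, $l=1$, $m=0$ and $f(x,u)=ux$, with $u=\pm1$ equally likely. For $\varepsilon<1$ and $\delta<1/2$, the only $(\varepsilon,\delta)$-solution is $0$, where the two scenarios tie. So no positive tolerance in value or in distance guarantees Definition 2.3.

## 3 Approximate Optimality from Few Functions

In this section $(F_\alpha)_{\alpha\in I}$ is a family of $R$ real-valued convex functions on $\mathbb R^n$ satisfying:

**(H)** All subgradients at points of $C$ have norm at most $1$, and all differences $F_\alpha-F_{\alpha'}$ are $M$-smooth.

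For a nonempty list $S$ of indices, $x\in C$ and $\lambda>0$, put
$$\Phi_S=\max_{\alpha\in S}F_\alpha,\qquad E_S(x,\lambda)=\min_{y\in C}\Big\{\Phi_S(y)+\frac{\|y-x\|^2}{2\lambda}\Big\}.$$
We omit the subscript when $S=I$. A *minorant* is an affine function $\pi$ with $\pi\le\Phi$ on $C$. For any affine $\pi$ with slope $p$ and any point $y$, expanding the square gives
$$\min_{z\in\mathbb R^n}\Big\{\pi(z)+\frac{\|z-x\|^2}{2\lambda}\Big\}=\pi(x)-\frac\lambda2\|p\|^2=\pi(y)+\frac{\|y-x\|^2}{2\lambda}-\frac\lambda2\|\zeta\|^2,\tag{3.1}$$
where $\zeta=(x-y)/\lambda-p$.

The first lemma is Maurey's sampling argument [16].

**Lemma 3.1.** *For every $k\ge1$ there is a list $S$ of length $k$ with $E_S(x,\lambda)\ge E(x,\lambda)-\lambda/(2k)$.*

*Proof.* Let $y$ attain $E(x,\lambda)$. By Lemma 2.1, $(x-y)/\lambda=\mathbb E\xi+\xi_0$, where $\xi_0\in N_C(y)$ and $\xi$ is a random subgradient of a function active at $y$. The mean $\bar\xi$ of $k$ independent copies satisfies $\mathbb E\|\bar\xi-\mathbb E\xi\|^2\le1/k$. Fix an outcome with $\|\bar\xi-\mathbb E\xi\|^2\le1/k$, and let $S$ list the functions used. Then $\Phi(y)+\langle\bar\xi+\xi_0,\cdot-y\rangle\le\Phi_S$ on $C$. Apply (3.1) to this affine function. □

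The second lemma perturbs a sampled problem by a large multiple of the difference of two sample means. The perturbation has a small gradient. Nevertheless, it makes an unseen function unlikely to exceed the sampled maximum at the solution, by any amount.

**Lemma 3.2.** *Let $w$ be a probability distribution on $I$, let $S$ be a nonempty list and let $x\in C$. Let $\eta,\rho\in(0,1]$ and $\kappa=8/\eta$, and suppose that*
$$k\ge64\kappa^2/\rho^2,\qquad 4\kappa M\lambda\le\rho.$$
*Draw lists $A$ and $B$ of length $k$, with all entries independent of law $w$. Put*
$$D=\frac\kappa k\sum_{a=1}^k(F_{B_a}-F_{A_a}),\qquad y=\operatorname*{argmin}_{C}\Big\{\Phi_{S\cup A}+D+\frac{\|\cdot-x\|^2}{2\lambda}\Big\},$$
*and let $t=\Phi_{S\cup A}(y)$, $\zeta=\nabla D(y)$ and $p=(x-y)/\lambda-\zeta$. Then $t+\langle p,\cdot-y\rangle\le\Phi_{S\cup A}$ on $C$. Moreover, with probability at least $1/2$,*
$$\|\zeta\|\le\rho\qquad\text{and}\qquad w\{\alpha:F_\alpha(y)>t\}\le\eta.\tag{3.2}$$

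*Proof.* The function $D$ is $\kappa M$-smooth and $\kappa M\le1/(4\lambda)$. Hence the objective is strongly convex on $C$, and $y$ is well defined. By Lemma 2.1, $p\in\partial\Phi_{S\cup A}(y)+N_C(y)$, which proves the first claim. Taking the inner product of $(x-y)/\lambda=p+\zeta$ with $x-y$, and using $x\in C$, gives $\|x-y\|\le\lambda(1+\|\zeta\|)$.

Firstly, we bound $\zeta$. The vectors $\nabla(F_{B_a}-F_{A_a})(x)$ are independent and symmetric, with norm at most $2$. Thus $\mathbb E\|\nabla D(x)\|^2\le4\kappa^2/k$, and $\|\nabla D(x)\|\le\rho/2$ with probability at least $3/4$. In that case
$$\|\zeta\|\le\frac\rho2+\kappa M\|x-y\|\le\frac\rho2+\frac\rho4(1+\|\zeta\|),$$
so $\|\zeta\|\le\rho$.

Secondly, we bound the mass of the violated functions. Draw one more index $A_{k+1}$, and put $\nu=\kappa/k$ and
$$U=\frac{\|\cdot-x\|^2}{2\lambda}+\nu\sum_{a=1}^kF_{B_a}-\nu\sum_{a=1}^{k+1}F_{A_a},\qquad\Psi=\Phi_{S\cup\{A_1,\dots,A_{k+1}\}}.$$
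For every $\alpha$, the function $U+\nu F_\alpha$ is the quadratic term plus a $2\kappa M$-smooth function. It is therefore convex on $C$, and so is $U+(1+\nu)F_\alpha$. Let
$$W=\inf_C\big(U+(1+\nu)\Psi\big).$$

Let $(y_a,t_a)$ be the output of the construction when the entry $A_a$ is omitted from $A_1,\dots,A_{k+1}$. Put $h_a=F_{A_a}(y_a)-t_a$. The objective minimized by $y_a$ is $U+\nu F_{A_a}$ plus the maximum over $S$ and the remaining entries. This is at most $U+(1+\nu)\Psi$ everywhere. Consequently $W$ is finite and
$$U(y_a)+(1+\nu)t_a\le W-\nu h_a.\tag{3.3}$$

Suppose that $T=\{a:h_a>0\}$ is nonempty. Set
$$h=\Big(\sum_{a\in T}\frac1{h_a}\Big)^{-1},\qquad\bar y=\sum_{a\in T}\frac h{h_a}\,y_a\in C.$$
Choose an entry of $S,A_1,\dots,A_{k+1}$ whose function $F$ satisfies $F(\bar y)=\Psi(\bar y)$. Then $F(y_a)\le t_a$, unless that entry is the omitted entry $A_a$, in which case $F(y_a)=t_a+h_a$. Convexity and (3.3) give
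$$\begin{aligned}W\le\big(U+(1+\nu)F\big)(\bar y)&\le\sum_{a\in T}\frac h{h_a}\big(U(y_a)+(1+\nu)t_a\big)+(1+\nu)h\\&\le W-\nu h|T|+(1+\nu)h.\end{aligned}$$
Hence $|T|\le1+1/\nu$ for every outcome. By exchangeability,
$$\mathbb E\,w\{\alpha:F_\alpha(y)>t\}=\frac{\mathbb E|T|}{k+1}\le\frac1{k+1}+\frac1\kappa\le\frac\eta4.$$
By Markov's inequality, the second bound in (3.2) also fails with probability at most $1/4$. □

It remains to remove the violated functions altogether. Their violations can occur on arbitrarily different scales, so we measure progress by a potential that has no preferred scale.

**Definition 3.3.** Fix $K\ge1$. A *state* is a pair $(x,\gamma)\in C\times(0,\infty)$. Its weights and its potential are
$$w_\alpha=\frac{\exp(F_\alpha(x)/\gamma)}{RZ},\qquad\Theta(x,\gamma)=\frac{E(x,K\gamma)}\gamma-\log Z,$$
where $Z=R^{-1}\sum_\alpha\exp(F_\alpha(x)/\gamma)$. The *score* of a minorant $\pi$ with slope $p$ is
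$$\theta(\pi;x,\gamma)=\frac{\pi(x)}\gamma-\frac K2\|p\|^2-\log Z.$$

**Lemma 3.4.** *Let $(x,\gamma)$ be a state, $\pi$ a minorant with slope $p$, and $y\in C$. Put $h=\Phi(y)-\pi(y)$ and $\zeta=(x-y)/(K\gamma)-p$.*

*(i) We have $\theta\le\Theta\le\log R$ and $\frac K2\|p\|^2\le\log R-\theta$.*

*(ii) If $\|p\|\le1$, then for every $\tau\in[0,1]$,*
$$\Theta\ge\theta+\tau\big(h/\gamma-2K\|\zeta\|\big)-2K\tau^2.$$

*(iii) For $0<a\le1$, the contracted state $x^+=y+a(x-y)$, $\gamma^+=a\gamma$ has the same vector $\zeta$, and*
$$\theta(\pi;x^+,\gamma^+)\ge\theta(\pi;x,\gamma)-\log\sum_\alpha w_\alpha\exp\frac{[F_\alpha(y)-\pi(y)]_+}{\gamma^+}.$$

*Proof.* (i) The inequality $\theta\le\Theta$ follows from (3.1). The other two follow from $\log Z\ge\Phi(x)/\gamma-\log R$, since both $E(x,K\gamma)$ and $\pi(x)$ are at most $\Phi(x)$.

(ii) Take $\xi\in\partial\Phi(y)$. The function $(1-\tau)\pi+\tau(\Phi(y)+\langle\xi,\cdot-y\rangle)$ is a minorant, and its score is
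$$\theta+\tau h/\gamma+\tau K\langle\xi-p,\zeta\rangle-\tfrac K2\tau^2\|\xi-p\|^2.$$
Now use $\|\xi-p\|\le2$ and (i).

(iii) The claim about $\zeta$ is immediate. By convexity,
$$\frac{(F_\alpha-\pi)(x^+)}{\gamma^+}\le\frac{(F_\alpha-\pi)(x)}\gamma+\frac{[(F_\alpha-\pi)(y)]_+}{\gamma^+}.$$
Exponentiate, average over $\alpha$ and take logarithms. □

**Theorem 3.5.** *Let $x^0\in C$, $\Delta>0$, $0<r\le1$ and $Q=1+\log R$. There is a map $\mathcal D$ from finite lists of functions to $C$, depending only on $C,x^0,\Delta,M,r,R$, with the following property. Every family of $R$ functions satisfying (H) and $\Phi(x^0)-\inf_C\Phi\le\Delta$ contains a list of length at most*
$$s=\Big\lceil c\big(r^{-10}Q^6+r^{-4}Q^2\log^3(2+M\Delta)\big)\Big\rceil$$
*whose image $\bar x$ under $\mathcal D$ satisfies*
$$\Phi(z)\ge\Phi(\bar x)-r\|z-\bar x\|\qquad\forall z\in C.\tag{3.4}$$

*Proof.* Put $K=\lceil2(\log R+3)/r^2\rceil$. By Lemma 3.4(i),
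$$\theta(\pi;x,\gamma)\ge-3\quad\Longrightarrow\quad\|p\|\le r\le1.\tag{3.5}$$
Let $J$ be the least nonnegative integer with $2^J\ge2^{14}K^3M\Delta$. We construct a sequence of states and record some functions along the way. In each state, $\lambda=K\gamma$. The first state is $(x^0,\Delta)$. There $\Theta\ge-1$, because $E\ge\inf_C\Phi$ and $\log Z\le\Phi(x^0)/\Delta$.

*First phase.* Repeat the following step $J$ times. We show that each step lowers $\Theta$ by at most $1/J$, so that $\Theta\ge-2$ throughout.

Record a list $S$ from Lemma 3.1 of length $k_1=25K^2J^2$, and let $y$ attain $E_S(x,\lambda)$. Then $\pi=\Phi_S(y)+\langle(x-y)/\lambda,\cdot-y\rangle$ is a minorant with $\zeta=0$. By (3.1),
$$\theta\ge\Theta-K/(2k_1)\ge-3.$$
In view of (3.5), Lemma 3.4(ii) applies. With $\tau=1/(2\sqrt{k_1})$ it gives $h/\gamma\le2K/\sqrt{k_1}$. Contract the state toward $y$ with $a=1/2$. By Lemma 3.4(i) and (iii), the potential falls by at most
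$$\frac K{2k_1}+\frac{2h}\gamma\le\frac{5K}{\sqrt{k_1}}=\frac1J.$$
At the end of this phase, $\Theta\ge-2$ and $2^{14}K^3M\gamma\le1$.

*Second phase.* Set
$$\eta=\frac1{64K},\qquad\rho=\frac1{8K},\qquad\kappa=2^9K,\qquad k=2^{30}K^4.$$
The hypotheses of Lemma 3.2 now hold, and they continue to hold as $\gamma$ decreases. In each round, record:

- a list $S$ of length $64K^2$ from Lemma 3.1;
- lists $A,B$ satisfying (3.2) for the weights $w$ of the current state;
- one function attaining $\Phi(y)$ at the resulting point $y$.

Let $\pi=t+\langle p,\cdot-y\rangle$ be the minorant from Lemma 3.2, and let $h=\Phi(y)-t\ge0$. Since $t\ge\Phi_S(y)$, identity (3.1) gives
$$\theta\ge\frac{E_S(x,\lambda)}\gamma-\frac K2\rho^2-\log Z\ge\Theta-\frac1{64K}.\tag{3.6}$$
As long as $\Theta\ge-2$, it follows from (3.5) that $\|p\|\le r$. If $h=0$, stop. In this case $\bar x=y$ satisfies (3.4).

Suppose that $h>0$. Lemma 3.4(ii) with $\tau=1/(8K)$ shows that, in any state with $\gamma\le h$ and $\|\zeta\|\le\rho$,
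$$\Theta\ge\theta+\frac1{8K}\cdot\frac34-\frac1{32K}=\theta+\frac1{16K}.\tag{3.7}$$
Comparing this with (3.6), we see that the current state has $h<\gamma$. Contract it toward $y$ with $a=h/\gamma$, so that $\gamma^+=h$. The functions exceeding $t$ at $y$ have total weight at most $\eta$, and they exceed it by at most $\gamma^+$. By Lemma 3.4(iii), the score of $\pi$ falls by at most $\log(1+(e-1)\eta)\le2\eta$. Inequality (3.7) applies in the new state. Therefore
$$\Theta(x^+,\gamma^+)\ge\Theta(x,\gamma)-\frac1{64K}-\frac1{32K}+\frac1{16K}=\Theta(x,\gamma)+\frac1{64K}.$$
In particular, $\Theta\ge-2$ is preserved. Since $\Theta\le\log R$, the process stops within $64K(\log R+2)+1$ rounds.

The number of recorded functions is $O(K^5Q+K^2J^3)$, which is at most $s$. The weights and the potential are used only to select the lists. Every point $y$, every second-phase value of $h$ and every new state can be recomputed from the recorded functions alone. Let $\mathcal D$ perform this recomputation, and let it return $x^0$ on lists for which the steps are not defined. □

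**Remark 3.6.** Counting violations by leaving out one sample is the method of [4], where Helly's theorem bounds the count by the dimension. In Lemma 3.2 the perturbation $D$ bounds the count instead. Random perturbations of the objective are used to obtain stationarity in [3]. The first phase resembles recursive regularization [1], and the use of exponential weights in the second is in the spirit of [7, 10]. Those two arguments do not apply directly: the first needs a small basis, and the second ends with a majority vote. The potential $\Theta$ replaces both devices.

## 4 Sample Size Theorems

Fix weights $\mu_i\ge0$ with $\sum\mu_i=1$ such that $\bar\varepsilon:=\sum_i\mu_i\sqrt{\varepsilon_i}$ lies in $(0,L]$. Put
$$\Lambda=\frac{3L}\sigma\quad(\Lambda=0\text{ if }m=0),\qquad r=\frac{\bar\varepsilon}{(1+\Lambda)L}.$$
A *rule* receives $C$, $x^0$, the constants in the assumptions, and the functions of the scenarios $\omega^0,\omega^1,\dots,\omega^N$. Here $\omega^1,\dots,\omega^N$ are independent with law $\mathbb P$. A rule may be randomized, and it knows nothing else about the problem. Write
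$$\phi_i^N(x)=\max_{0\le a\le N}f_i(x,u_i^a),\qquad\psi^N(x)=\max_{j,\ 0\le b\le N}[g_j(x,v_j^b)]_+,$$
with $\psi^N=0$ if $m=0$.

**Theorem 4.1.** *Assume (A1)–(A4), and let $\delta,\beta\in(0,1)$. Put $Q=1+\log(m+1)+(l+1)\log(N+1)$, and suppose that*
$$N\ge\frac c\delta\Big(r^{-10}Q^7+r^{-4}Q^3\log^3\Big(2+\frac{M\Delta}{L^2}\Big)+\log\frac1\beta\Big).\tag{4.1}$$
*Then there is a rule whose output $\bar x\in C$ always satisfies $\psi^N(\bar x)=0$ and*
$$\sum_i\mu_i\phi_i^N(x)+\Lambda\psi^N(x)\ge\sum_i\mu_i\phi_i^N(\bar x)-\bar\varepsilon\|x-\bar x\|\qquad\forall x\in C,\tag{4.2}$$
*and which returns an $(\varepsilon,\delta)$-solution with probability at least $1-\beta$.*

*Proof.* Put $g_0=0$. For an index $\alpha=(a_1,\dots,a_l,b,j)$ in $\{0,\dots,N\}^{l+1}\times\{0,\dots,m\}$, define
$$F_\alpha=\frac1{(1+\Lambda)L}\Big(\sum_i\mu_if_i(\cdot,u_i^{a_i})+\Lambda g_j(\cdot,v_j^b)\Big).$$
There are $R=(m+1)(N+1)^{l+1}$ indices, and
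$$(1+\Lambda)L\,\Phi=\sum_i\mu_i\phi_i^N+\Lambda\psi^N.$$
By (A1) and (A2), the family satisfies (H) with smoothness constant $2M/L$. By (A4), $\Phi(x^0)-\inf_C\Phi\le\Delta/L$. Let $\bar x$ be the point given by Theorem 3.5, using the first suitable list in a fixed ordering.

Firstly, we show that $\psi^N(\bar x)=0$. Otherwise $\bar x\notin\mathcal F$, and (A3) provides a point $x'$. There are finitely many sampled constraints, and they are convex. Hence $\psi^N$ decreases at rate at least $\sigma$ on a short initial part of the segment from $\bar x$ to $x'$. There $(1+\Lambda)L\,\Phi$ decreases at rate at least $\Lambda\sigma-L=2L>\bar\varepsilon$, contrary to (3.4). Now (4.2) is a restatement of (3.4).

Secondly, put $t_i=\phi_i^N(\bar x)$ and
$$\mathcal U_i'=\{u_i\in\mathcal U_i:f_i(\bar x,u_i)\le t_i\},\qquad\mathcal V_j'=\{v_j\in\mathcal V_j:g_j(\bar x,v_j)\le0\}.$$
The product $\Omega'$ of these closed sets contains all of $\omega^0,\dots,\omega^N$. For the robust problem with these sets, $\bar x$ is feasible and has objective values $t_i$. Any feasible $x$ has $\psi^N(x)=0$ and objective values at least $\phi_i^N(x)$. If all these values were below $t_i-\sqrt{\varepsilon_i}\|x-\bar x\|$, their weighted sum would contradict (4.2). Thus $\bar x$ is quasi-weak ε-efficient for that problem.

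Finally, we bound $\mathbb P(\Omega')$. Append to the list one index whose components $a_i$ attain $t_i$ for all $i$. The extended list determines $\Omega'$. There are at most $R^{s+2}$ lists of indices of length at most $s+1$. Each defines a set by the same recipe, and this set depends on at most $d=(l+1)(s+1)$ samples. By Lemma 2.2, the probability that $\mathbb P(\Omega')<1-\delta$ is at most
$$R^{s+2}\exp(-\delta(N-d)).$$
Since $l+1\le2Q$, condition (4.1) makes this at most $\beta$. □

**Remark 4.2.** Inequality (4.2) gives
$$0\in\sum_i\mu_i\partial\phi_i^N(\bar x)+\Lambda\,\partial\psi^N(\bar x)+\bar\varepsilon\,\mathbb B+N_C(\bar x).$$
By Lemma 2.1, this inclusion involves only scenarios that are exactly worst-case in $\Omega'$ and constraints that are exactly active. It is the optimality condition of [12, Theorem 3.5], with finitely many scenarios per function in place of one.

The next theorem shows that some dependence on $\delta$, $\varepsilon$ and $M\Delta$ is unavoidable for every rule.

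**Theorem 4.3.** *Let $l=1$, $m=0$, $C=\mathbb R^n$, $L=1$ and $0<\delta\le1/8$. In each case below, suppose that a rule returns an $(\varepsilon,\delta)$-solution with probability at least $1/2$ on every problem satisfying (A1)–(A4) with the stated constants.*

*(i) If $M=0$, $\Delta=1$ and $0\le\varepsilon\le1/2$, then $N\ge d/(16\delta)$. Here $d=\min\{n,\lfloor1/(2\varepsilon)\rfloor\}$, and $d=n$ if $\varepsilon=0$.*

*(ii) If $M=1$, $\Delta=\sqrt n$ and $0<\varepsilon\le1/50$, then*
$$N>\frac{\log(n\varepsilon)}{400\,\varepsilon\delta}.$$

*Proof.* In both cases $x^0=0$ and the nominal function is zero. We choose a hidden point $x^*$ at random and bound the average probability of success.

(i) Let $x^*$ be uniform on $[0,1]^d$. A scenario gives the zero function with probability $1-4\delta$. It gives each function $\pm(x_j-x_j^*)$, $j\le d$, with probability $2\delta/d$.

Let $x$ be an $(\varepsilon,\delta)$-solution. The retained set contains the zero function, so the retained worst-case value $t$ at $x$ is nonnegative. If $t>0$, the active functions involve distinct coordinates. Moving all these coordinates toward $x^*$ at equal speed lowers the maximum at rate at least $d^{-1/2}>\sqrt\varepsilon$, which is impossible. So $t=0$.

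Each $j\le d$ with $x_j\ne x_j^*$ therefore forces the removal of probability $2\delta/d$. Hence at least $d/2$ coordinates are exactly right. Almost surely, a coordinate is exactly right only if it was observed. The expected number of nonzero samples is $4\delta N$, so Markov's inequality gives $1/2\le8\delta N/d$.

(ii) Let $x^*$ be uniform on $\{-1,1\}^n$, and put $q=25\varepsilon\le1/2$. Let $H(b)=b^2/2$ for $0\le b\le1$ and $H(b)=b-1/2$ for $b\ge1$. For $Y\subset\{1,\dots,n\}$, define
$$f(x,Y)=H(\|(x-x^*)_Y\|),$$
where $z_Y$ is $z$ with the coordinates outside $Y$ set to zero. These functions are convex and $1$-Lipschitz. Their gradients are firmly nonexpansive, so their differences are $1$-smooth. With probability $1-2\delta$ the scenario is the empty set. Otherwise it is a random set $Y^*$ containing each coordinate independently with probability $q$.

Let $x$ be an $(\varepsilon,\delta)$-solution with retained set $\mathcal U'$. Then $\Pr(Y^*\in\mathcal U')\ge1/2$. Put
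$$z=x-x^*,\qquad b=\max_{Y\in\mathcal U'}\|z_Y\|,\qquad T=\{j:|z_j|\le b\}.$$
Every retained set lies in $T$. Therefore $(1-q)^{n-|T|}\ge1/2$, and so $n-|T|\le1/q$.

We claim that $b<1$. Suppose otherwise. The retained worst-case value at $x-z_T$ is zero, so $b/2\le H(b)\le\sqrt\varepsilon\|z_T\|$. Then $X=\|z_{Y^*\cap T}\|^2$ has mean $q\|z_T\|^2\ge25b^2/4$ and variance at most $b^2\,\mathbb EX$. Chebyshev's inequality gives $\Pr(X\le b^2)<1/2$. This contradicts $\Pr(Y^*\in\mathcal U')\ge1/2$ and proves the claim. It follows that $x_jx_j^*>0$ for all but at most $1/q$ coordinates.

Now suppose that $N\le\log(n\varepsilon)/(400\varepsilon\delta)$. With probability at least $3/4$, the number $k$ of samples of the second kind is at most $8\delta N$. Given such a $k$, the coordinates are unobserved independently, each with probability
$$(1-q)^k\ge\exp(-16q\delta N)\ge\frac1{n\varepsilon}.$$
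The unobserved signs are uniform and independent of the output. So the number of coordinates with $x_jx_j^*\le0$ dominates a binomial variable with mean at least $1/(2\varepsilon)$. By Chebyshev's inequality, this number is at most $1/q$ with probability at most $8\varepsilon$. The rule therefore succeeds with probability at most $1/4+8\varepsilon<1/2$, a contradiction. □

**Remark 4.4.** After rescaling, part (ii) holds with $\Delta=1$ and $M=\sqrt n$. So without a bound on $M$, the sample size must grow with $n$. The masked losses in its proof follow an idea of [18], which is used for expected-value stationarity in [3].

**Remark 4.5.** For $l=1$, $m=0$, $M=0$ and $L=1$, the order $1/\varepsilon$ in part (i) is attained for each fixed $\delta$. The proof of Lemma 3.2 does not use the finiteness of $I$. Apply it with $w=\mathbb P$, $S=\{u^0\}$, $x=x^0$, $\eta=\delta$, $\rho=\sqrt\varepsilon/2$ and $\lambda=4\Delta/\varepsilon$. On the event (3.2), identity (3.1) gives $\|p\|^2\le2\Delta/\lambda+\rho^2\le\varepsilon$. Thus a single convex program with $O(\varepsilon^{-1}\delta^{-2})$ scenarios returns an $(\varepsilon,\delta)$-solution with probability at least $1/2$.

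## 5 Conclusions

Under (A1)–(A4), a point that is quasi-weak ε-efficient for all but a δ-fraction of the uncertainty can be found from a number of scenarios that does not depend on the dimension. For $\varepsilon=0$, order $n/\delta$ scenarios are necessary. The proof combines a perturbation that makes violations rare with a potential that removes them at every scale.

The dependence on $\delta$ is optimal up to logarithms. The constants are large, and (4.1) improves on the classical bound only in very high dimension. Two questions remain open. One is the gap between $\varepsilon^{-5}$ in Theorem 4.1 and $\varepsilon^{-1}$ in Theorem 4.3. The other is whether a polylogarithmic dependence on $n$ suffices when (A2) is dropped.
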